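# $L_p$ estimation of the diffusion coefficient under a rough time-dependent drift: an integral test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar diffusion is observed at the times $i/n$ of $[0,1]$. Its squared diffusion coefficient is Lipschitz, bounded above and away from zero, and lies in a ball of $B_{sp\infty}$, with $s>1$ and $1\le p<\infty$. Its drift $b(t,x)$ is an unknown bounded continuous function. The only uniform restriction on the drift is $|\int_x^y b(t,z)\,dz|\le\omega(|y-x|)$, for a given concave modulus $\omega$. We study the minimax $L_p$ risk, conditionally on a lower bound for the local time, and find that only two cases occur. If $\int_0^1\omega(r)^2r^{-2}\,dr$ converges, the minimax rate is $n^{-s/(1+2s)}$, as for bounded drifts. If it diverges, then for every $n$ the minimax risk is exactly that of the best guess made without data. In the Hölder scale the transition is at drift regularity $-\frac12$, and the critical value belongs to the second case.

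*Keywords:* diffusion coefficient; local time; minimax lower bound; singular drift; stochastic Stokes drift

## 1. Introduction

### 1.1. Motivation

Consider the problem of recovering the function $\sigma^2$ from the values at times $i/n$, $i=0,\dots,n$, of a solution of

$$dX_t=b(t,X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\quad t\in[0,1].\tag{1.1}$$

After the pointwise results of Florens-Zmirou (1993), Hoffmann (1999) identified the minimax $L_p$ rate $n^{-s/(1+2s)}$ over Besov balls. He assumes a uniform linear growth bound on $b$ and removes the drift by Girsanov's theorem.

Later work treats kernel methods (Jacod 2000), model selection (Comte *et al.* 2007), coefficients in $H^1$ with a bounded measurable drift (Chorowski 2018) and repeated paths (Ella-Mintsa 2025). In these papers too the size of the drift is controlled, so that it contributes $O(1/n)$ to an increment of order $n^{-1/2}$.

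We ask how far this insensitivity to the drift extends. Some restriction is needed. Pavliotis and Stuart (2007) show that a potential of fixed amplitude and vanishing period changes the limit of the subsampled quadratic variation. A natural way to exclude their example is to give the potential a modulus of continuity:

$$\Big|\int_x^y b(t,z)\,dz\Big|\le\omega(|y-x|)\qquad\text{for all }t,x,y.\tag{1.2}$$

A linear modulus gives the uniformly bounded drifts. If $\omega(r)/r$ is unbounded, the drift may be arbitrarily large provided that it oscillates, and the Girsanov argument gives no uniform bound.

We determine the minimax behaviour for every concave modulus. It depends only on whether

$$I(\omega)=\int_0^1\frac{\omega(r)^2}{r^2}\,dr$$

is finite. If it is, Hoffmann's rate holds with no loss. If it is not, the observations do not reduce the minimax risk at all, however many there are. No modulus gives an intermediate rate.

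For $\omega(r)=r^\alpha$ the boundary is $\alpha=\frac12$, which corresponds to drift regularity $-\frac12$. This exponent is familiar from equations with distributional drift. Above it, solutions are canonically defined (Flandoli *et al.* 2017) and satisfy heat kernel bounds (Perkowski and van Zuijlen 2023). Below it, additional rough path information is used (Delarue and Diel 2016). The closest antecedent of our negative result is an example of Kremp and Perkowski (2023), which shows that outside the canonical range the limiting law can depend on how the drift is approximated. Those papers concern well-posedness. We know of no earlier minimax bound for time-dependent drifts of this kind.

### 1.2. Outline

Take $\sigma=1$ for the moment. The travelling wave

$$b(t,x)=A\,\xi^{1/2}\cos(\xi x-\xi^2t/2)$$

has a primitive of size $A\xi^{-1/2}$. As $\xi\to\infty$, it nevertheless carries the particle along at mean velocity $A^2/2$. This is the stochastic Stokes drift of Jansons and Lythe (1998).

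At frequency $2^k$, condition (1.2) allows an amplitude $A_k$ of about $2^{k/2}\omega(2^{-k})$. The velocities produced at different frequencies add up, and $\sum_kA_k^2$ is comparable to $I(\omega)$. When $I(\omega)=\infty$, superposed waves can therefore imitate any smooth compactly supported drift, however large. We use this to steer the process. Between observations it covers the estimation interval evenly, and just before each observation it is brought to a law that does not depend on $\sigma$.

When $I(\omega)<\infty$, we regress $n(X_{(i+1)/n}-X_{i/n})^2$ on $X_{i/n}$. Our pointwise bound on the error of this regression model is only $O(n^{-1/4})$, which exceeds the desired rate. However, up to $O(n^{-1/2})$, the error is the spatial derivative of a function of size $n^{-3/4}$. The transition densities have half a derivative, uniformly in the drift, and this makes such terms cancel along the path.

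### 1.3. Contents

The model is specified in Section 2 and the results are stated in Section 3. The lower bounds are proved in Section 4 and the upper bound in Section 5. Section 6 gives two extensions and discusses the scope of the results. The Appendix proves the estimates on transition densities and local times that both directions use.

## 2. Statistical model

Let $D=[0,1]$, $x_0\in D$ and $t_i=i/n$. We observe $X^{(n)}=(X_{t_1},\dots,X_{t_n})$, and $P_{\sigma,b}$ is the law of the solution of (1.1). Fix $1\le p<\infty$ and $s>1$, and let $\|\cdot\|_{sp\infty}$ be the norm of $B_{sp\infty}(D)$.

**Assumption 1.** *The function $\sigma$ is positive and $\sigma^2$ lies in*

$$V=\{f\in\mathscr C^1(\mathbb R):\ M_0\le f\le M_1,\ \|f'\|_\infty\le M_2,\ \|f_{|D}\|_{sp\infty}\le M_3\},$$

*where $0<M_0<1<M_1$, $M_2>0$ and $M_3>\|1\|_{sp\infty}$.*

We write $\mathbf M=(M_0,\dots,M_3)$. A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)>0$.

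**Assumption 2.** *For a given modulus $\omega$, the drift lies in the class $\mathscr H_\omega$ of bounded continuous functions on $[0,1]\times\mathbb R$ that satisfy (1.2).*

*Remarks.*

(1) No common bound on $\sup|b|$ is imposed. Each individual equation is nevertheless classical. Its solution is unique in law and has a continuous local time $L^x$, normalized by $\int_0^1f(X_t)\,dt=\int f(x)L^x\,dx$.

(2) Let $0<\alpha<1$. The bounded continuous members of a ball of $L_\infty([0,1];B_{\alpha-1,\infty,\infty}(\mathbb R))$ form a class lying between two classes $\mathscr H_\omega$ with $\omega(r)=M(r^\alpha+r)$. This is the meaning of "drift regularity $\alpha-1$".

Fix $\nu\in(0,1)$ and put $L^D=\inf_{x\in D}L^x$. Note that $L^D\le1$ always. We use the risk of Hoffmann (1999).

**Definition 1.** *The risk of an estimator $\hat\sigma_n^2$ and the minimax risk are*

$$R_n(\hat\sigma_n^2,\omega)=\sup_{(\sigma^2,b)\in V\times\mathscr H_\omega}E_{\sigma,b}\Big(\int_D|\hat\sigma_n^2-\sigma^2|^p\ \Big|\ L^D\ge\nu\Big),\qquad R_n^*(\omega)=\inf_{\hat\sigma_n^2}R_n(\hat\sigma_n^2,\omega).$$

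*The minimax risk without data is*

$$R_\varnothing=\inf_{g\in L_p(D)}\ \sup_{f\in V}\int_D|g-f|^p .$$

The conditioning event has positive probability for each $(\sigma,b)$, by Lemma 4 below applied with a linear modulus. We have $R_\varnothing>0$. If the constant functions $M_0$ and $M_1$ belong to $V$, then $R_\varnothing=\{(M_1-M_0)/2\}^p$.

## 3. Main results

### 3.1. Lower bounds

Write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Proposition 1.** *Suppose that $I(\omega)=\infty$. For every $n\ge1$ and $\eta>0$ there is a law $Q$ on $\mathbb R^n$ with the following property. For every $\sigma^2\in V$ there is $b\in\mathscr H_\omega$ such that, under $P_{\sigma,b}$,*

$$d_{TV}\big(\mathrm{Law}(X^{(n)}),Q\big)<\eta\qquad\text{and}\qquad P(L^D>\nu)>1-\eta.\tag{3.1}$$

*Consequently $R_n^*(\omega)=R_\varnothing$ for every $n$.*

**Proposition 2.** *For every modulus $\omega$ there is $C_1>0$ such that $R_n^*(\omega)\ge C_1n^{-sp/(1+2s)}$ for all large $n$.*

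*Remarks.*

(1) By the second half of (3.1), the failure in Proposition 1 does not come from conditioning on a rare event.

(2) For $s>2$, Proposition 2 is due to Hoffmann (1999). We include a short proof that covers all $s>1$.

### 3.2. Upper bounds

#### 3.2.1. Preliminary results

Put $\phi(x)=\int_0^x dz/\sigma(z)$ and $\psi=\phi^{-1}$. The process $Y=\phi(X)$ solves

$$dY_t=c(t,Y_t)\,dt+dW_t,\tag{3.2}$$

where

$$c(t,y)=\frac{b(t,\psi(y))}{\sigma(\psi(y))}+c_0(y),\qquad c_0=-\tfrac12\,\sigma'\circ\psi .$$

Its local time $\ell$ satisfies $L^x=\ell^{\phi(x)}/\sigma(x)$.

The integral of $c-c_0$ over $[y,y']$ equals that of $b/\sigma^2$ over $[\psi(y),\psi(y')]$. Integrate by parts when $|y-y'|\le1$, and use additivity for longer intervals. This gives

$$b\in\mathscr H_\omega\ \Longrightarrow\ c\in\mathscr H_\varpi,\qquad \varpi(r)=C\{\omega(r)+r\},\tag{3.3}$$

where $C$ depends only on $\mathbf M$ and $\omega(1)$.

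Let $g_t$ be the $\mathscr N(0,t)$ density. Let $S_j$, $j\ge0$, be the Fourier multiplier with symbol $\vartheta(2^{-j}\xi)$, where $\vartheta$ is smooth and even, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$. For $q\in\{1,\infty\}$ and $t\le1$,

$$\|(\Delta_jf)'\|_q\le C2^j\|\Delta_jf\|_q,\qquad \|g_t*\Delta_jf\|_q\le Ce^{-4^jt/C}\|\Delta_jf\|_q\tag{3.4}$$

(Bahouri *et al.* 2011, Lemmas 2.1 and 2.4). Set $[f]_q=\sup_j2^{j/2}\|\Delta_jf\|_q$. The norm $[f]_\infty$ is equivalent to the Hölder norm of order $\frac12$.

In Lemmas 1 and 2, $\varpi$ is any modulus with $I(\varpi)\le\Lambda$, and $Y$ solves (3.2) with any $c\in\mathscr H_\varpi$. Its transition operators are $P_{u,t}$, with densities $\pi_{u,t}(y,\cdot)$. The constants depend on $\Lambda$ only, and in particular not on $\sup|c|$. Primes on functions denote space derivatives.

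**Lemma 1.** *Let $\tau=t-u>0$ and $\pi=\pi_{u,t}(y,\cdot)$. Then:*

(a) $\|\pi-g_\tau(\cdot-y)\|_1\le C\tau^{1/4}$ *and* $[\pi]_1\le C\tau^{-1/4}$;

(b) $\|\pi\|_\infty\le C\tau^{-1/2}$ *and* $[\pi]_\infty\le C\tau^{-3/4}$;

(c) $\|(P_{u,t}f)'\|_\infty\le C\tau^{-1/2}\|f\|_\infty$ *for bounded Borel $f$;*

(d) $\|P_{u,t}\,e(t,\cdot)\|_\infty\le C\tau^{-1/4}$ *for every $e\in\mathscr H_\varpi$.*

**Lemma 2.** *Let $e\in\mathscr H_\varpi$, $T\le1$ and $U(u,\cdot)=\int_u^TP_{u,t}\,e(t,\cdot)\,dt$. Then $|U(u,\cdot)|\le C(T-u)^{3/4}$ and $|U'(u,\cdot)|\le C(T-u)^{1/4}$. For $u\le t\le T$,*

$$\int_u^te(v,Y_v)\,dv=U(u,Y_u)-U(t,Y_t)+\int_u^tU'(v,Y_v)\,dW_v.\tag{3.5}$$

*In particular $E\sup_{t\le1}|\int_0^te(v,Y_v)\,dv|^2\le C$.*

**Lemma 3.** *Let $Y^k$ solve (3.2) with a drift in $\mathscr H_{\varpi_k}$, where $\sup_kI(\varpi_k)<\infty$. Suppose that $Y^k$ converges in law to a solution $Y$ of (3.2) with a bounded drift. Then $(Y^k,\ell^k)$ converges in law to $(Y,\ell)$, with the locally uniform topology for the local times. For each fixed $n$, the law of $(Y^k_{t_1},\dots,Y^k_{t_n})$ converges in total variation.*

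**Lemma 4.** *If $I(\omega)<\infty$, then $\inf_{V\times\mathscr H_\omega}P_{\sigma,b}(L^D>\nu)>0$.*

For power moduli with exponent above $\frac12$, bounds like those of Lemmas 1 and 2 are known from the works on distributional drifts cited in Section 1.1. The device (3.5) goes back to Zvonkin (1974). We need these bounds under the sole condition $I(\varpi)\le\Lambda$, and all four lemmas are proved in the Appendix.

#### 3.2.2. Construction of the estimator

Let $h=1/\lceil n^{1/(1+2s)}\rceil$, and divide $D$ into intervals $J=[x_J,x_J+h]$. Put

$$\nabla_iX=X_{t_{i+1}}-X_{t_i},\qquad \xi_i=n(\nabla_iX)^2,\qquad K(z)=z^2(1-z)^21_{[0,1]}(z).$$

**Definition 2.** *Let $\hat P_J$ minimize*

$$\sum_{i=0}^{n-1}K\Big(\frac{X_{t_i}-x_J}{h}\Big)\{\xi_i-P(X_{t_i})\}^2$$

*over polynomials $P$ of degree at most $\lfloor s\rfloor$, with $\hat P_J=0$ if the minimizer is not unique. On $J$, set $\hat\sigma_n^2=(\hat P_J\vee M_0)\wedge M_1$.*

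This is an ordinary piecewise polynomial regression. It uses neither $\omega$ nor $\nu$.

**Proposition 3.** *If $I(\omega)<\infty$, this estimator satisfies $R_n(\hat\sigma_n^2,\omega)\le C_2n^{-sp/(1+2s)}$, where $C_2=C_2(s,p,\mathbf M,\omega,\nu)$.*

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $s>1$, $1\le p<\infty$ and $0<\nu<1$. Then*

$$R_n^*(\omega)\asymp n^{-sp/(1+2s)}\ \text{ as }n\to\infty\quad\text{if }I(\omega)<\infty,$$

$$R_n^*(\omega)=R_\varnothing\ \text{ for all }n\quad\text{if }I(\omega)=\infty.$$

For $\omega(r)=Mr^\alpha$, the first case holds exactly when $\alpha>\frac12$, whatever $M>0$ is. If $\omega(r)\asymp r^{1/2}\{\log(1/r)\}^{-\gamma}$ near $0$, it holds exactly when $\gamma>\frac12$.

## 4. Lower bounds; proofs of Propositions 1 and 2

### 4.1. Structure of the proof of Proposition 1

#### 4.1.1. Steering with an unrestricted drift

**Lemma 5.** *Given $n$ and $\eta>0$, there is $\varsigma>0$ with the following property. For every $\sigma^2\in V$ there is a drift $c_*(t,y)$, affine in $y$ with coefficients that are step functions of $t$, such that (3.1) holds for $X=\psi(Y)$ and $Q=\mathscr N(0,\varsigma)^{\otimes n}$. Here $Y$ solves (3.2) with drift $c_*$ and $Y_0=\phi(x_0)$.*

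#### 4.1.2. Imitation by travelling waves

**Lemma 6.** *Suppose that $I(\omega)=\infty$. Let $\sigma^2\in V$, and let $\beta$ be smooth and compactly supported on $[0,1]\times\mathbb R$. There are drifts $b^N\in\mathscr H_\omega$, $N\ge1$, such that:*

(i) *the corresponding drifts in (3.2) lie in classes $\mathscr H_{\varpi_N}$ with $\sup_NI(\varpi_N)<\infty$;*

(ii) *the law of $\phi(X)$ under $P_{\sigma,b^N}$ converges weakly to that of the solution of (3.2) with drift $c_0+\beta$.*

#### 4.1.3. Completion of the proof

Take $Q$ from Lemma 5 and fix $\sigma$. By truncation and mollification, choose smooth compactly supported functions $\beta_m\to c_*-c_0$ almost everywhere, with $|\beta_m|\le C(1+|y|)$. By Girsanov's theorem, the Kullback–Leibler divergence of the path law with drift $c_*$ from the one with drift $c_0+\beta_m$ is

$$\tfrac12E_*\int_0^1(c_*-c_0-\beta_m)^2(t,Y_t)\,dt.$$

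This tends to $0$, because $Y_t$ is a non-degenerate Gaussian variable under the first law. So (3.1) holds for the drift $c_0+\beta_m$, for some $m$.

Apply Lemma 6 to this $\beta_m$, and then Lemma 3. The law of the sample converges in total variation. The event $\{L^D>\nu\}$ is an open condition on $\ell$. Hence (3.1) holds under $P_{\sigma,b^N}$ for large $N$.

Now let $\hat\sigma_n^2$ be any estimator. Truncating it to $[M_0,M_1]$ does not increase its risk, and bounds the loss by $M_1^p$. By (3.1) and Jensen's inequality,

$$R_n(\hat\sigma_n^2,\omega)\ge\sup_{f\in V}E_Q\int_D|\hat\sigma_n^2-f|^p-2\eta M_1^p\ge\sup_{f\in V}\int_D|E_Q\hat\sigma_n^2-f|^p-2\eta M_1^p .$$

The last supremum is at least $R_\varnothing$. Since $\eta$ is arbitrary, $R_n^*(\omega)\ge R_\varnothing$. The reverse inequality is obtained by ignoring the data. □

### 4.2. Proof of Lemma 5

A *pull* towards $z$ with strength $\lambda$ is the drift $-\lambda(y-z)$. Applied for a time $t$ from the point $y$, it produces the law

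$$\mathscr N\Big(z+(y-z)e^{-\lambda t},\ \frac{1-e^{-2\lambda t}}{2\lambda}\Big).\tag{4.1}$$

Fix $\nu'\in(\nu,1)$. Split each sampling interval into a first part of length $\nu'/n$ and a second part of length $(1-\nu')/n$.

*The second part.* Here we pull towards $0$ with strength $\sigma^2(0)/(2\varsigma)$. Suppose that $|Y|\le1$ when this part begins. By (4.1), the terminal law of $\varsigma^{-1/2}\sigma(0)Y$ tends to $\mathscr N(0,1)$ in total variation as $\varsigma\to0$. The convergence is uniform in $\sigma$ and in the starting point.

Since $|\psi''|\le M_2/2$, the maps $z\mapsto\varsigma^{-1/2}\psi(\varsigma^{1/2}z/\sigma(0))$ tend to the identity in $\mathscr C^1$ on compact sets, uniformly in $\sigma$. We can therefore fix $\varsigma$, independent of $\sigma$, such that the terminal law of $X$ is within $\eta/(2n)$ of $\mathscr N(0,\varsigma)$ whenever the second part starts from $|Y|\le1$.

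*The first part.* We have $\int_{\phi(D)}\sigma\circ\psi=1$. So we can divide $\phi(D)$ into finitely many intervals $I_l$, and choose numbers $m_l>0$ and $r,\delta\in(0,\frac14)$, such that

$$(1-4\delta)\,m_l>\frac\nu n\max_{I_l}\sigma\circ\psi,\qquad \sum_lm_l(|I_l|+4r)<\frac{\nu'}n.\tag{4.2}$$

Let $v$ be large. For each $l$, repeat the following pair of operations $\lfloor m_lv\rfloor$ times:

* a pull towards $\inf I_l-r$ with strength $\lambda$, for a time $v^{-2}$;
* a *sweep*, that is, the constant drift $v$, for a time $(|I_l|+4r)/v$.

By (4.2), this takes less than $\nu'/n$ when $v$ is large. For the rest of the first part, pull towards $0$ with strength $\lambda$.

Let $G$ be the event that every pull in every first part ends within $r$ of its centre. For fixed $v$, formula (4.1) and induction over the finitely many phases show that $P(G)\to1$ as $\lambda\to\infty$.

Let $\hat\ell^z_t$ be the local time of $W_t+t$. Then $E\hat\ell^0_\infty=\int_0^\infty g_t(t)\,dt=1$. Choose $T\ge1$ and $\theta>0$ such that

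$$E\Big(T\wedge\min_{0\le z\le\theta}\hat\ell_T^z\Big)>1-\delta .$$

Fix a sampling interval and a point $y\in I_l$. If the $j$th sweep of $I_l$ starts within $r$ of $\inf I_l-r$, put

$$\zeta_j=T\wedge\Big(v\min_{[y,\,y+\theta/v]}\ell_{(j)}\Big),$$

where $\ell_{(j)}$ is the local time of that sweep. Otherwise put $\zeta_j=T$.

A correctly started sweep begins to the left of $y$, at distance at most $|I_l|+2r$. With probability tending to one as $v\to\infty$, uniformly in $y$ and the starting point, it reaches $y$ while a time $r/v\ge T/v^2$ remains. After that instant, multiplying space by $v$ and time by $v^2$ turns it into $W_t+t$, and multiplies local time by $v$. Thus, for large $v$, the mean of $\zeta_j$ given the past of the sweep is at least $1-2\delta$.

The Azuma–Hoeffding inequality now gives

$$P\Big(\sum_j\zeta_j\le(1-3\delta)\lfloor m_lv\rfloor\Big)\le e^{-v/C},$$

where $C$ does not depend on $y$, $v$ or $\lambda$. Cover each $I_l$ by $O(v)$ intervals $[y,y+\theta/v]$, and add the contributions of the $n$ sampling intervals. By (4.2), for large $v$,

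$$P(L^D\le\nu)\le P(G^c)+Cve^{-v/C}.$$

Choose $v$ so that the last term is below $\eta/2$, and then $\lambda$ so that $P(G^c)<\eta/(2n)$. This gives the second half of (3.1).

Finally, the expected distance between $\mathscr N(0,\varsigma)$ and the law of $X_{t_i}$ given the earlier observations is less than $\eta/n$. Summing over $i$ gives the first half. □

### 4.3. Proof of Lemma 6

#### 4.3.1. Choice of the amplitudes

Let $d_k$ be the right derivative of $\omega$ at $2^{-k}$, and put $\kappa_k=2^{-k/2}(d_k-d_{k-1})\ge0$ for $k\ge1$. By concavity, $\omega'(r)\ge\sum_k(d_k-d_{k-1})1_{r<2^{-k}}$. Integrating,

$$\sum_{k\ge1}\kappa_k2^{k/2}(r\wedge2^{-k})\le\omega(r).\tag{4.3}$$

Hardy's inequality gives $I(\omega)\le4\int_0^1(\omega')^2\le4\sum_{k\ge1}2^{-k}d_k^2$. Moreover,

$$2^{-k/2}d_k=2^{-k/2}d_0+\sum_{j=1}^k2^{-(k-j)/2}\kappa_j.$$

By Young's convolution inequality, $I(\omega)=\infty$ therefore forces $\sum_k\kappa_k^2=\infty$.

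Let $\delta>0$ be a constant to be fixed below. For each $N$ we can choose disjoint finite sets $\mathscr K_+,\mathscr K_-\subset\{N,N+1,\dots\}$ and numbers $0\le\alpha_k\le\delta\kappa_k$ such that

$$\sum_{k\in\mathscr K_+}\alpha_k^2=\sum_{k\in\mathscr K_-}\alpha_k^2=1 .$$

From now on, sums run over $\mathscr K_+\cup\mathscr K_-$. Constants may depend on $\beta$ and $\mathbf M$, but not on $N$ or $\delta$.

#### 4.3.2. The drifts

Let $\zeta$ be a smooth compactly supported function equal to $1$ on the support of $\beta$. Put $A_\pm=\zeta\pm\beta/2$, so that $\beta=(A_+^2-A_-^2)/2$. For $k\in\mathscr K_\pm$, set

$$\epsilon_k=\pm1,\qquad A_k=A_\pm,\qquad\theta_k=2^ky-\epsilon_k4^kt/2 .$$

Define

$$c^N(t,y)=\sum_k\alpha_k2^{k/2}A_k(t,y)\cos\theta_k,\qquad b^N(t,x)=\sigma(x)\,c^N(t,\phi(x)).$$

The corresponding drift in (3.2) is $c_0+c^N$.

Suppose that $A$ is supported in a fixed compact interval and $|A|+|A'|\le C$. Integration by parts gives

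$$\Big|\int_y^{y+r}A(z)\cos(\xi z+\theta)\,dz\Big|\le C(r\wedge2^{-k})\qquad\text{if }|\xi|\ge2^{k-1}.\tag{4.4}$$

The integral of $b^N$ over $[x,x']$ equals that of $(\sigma^2\circ\psi)\,c^N$ over $[\phi(x),\phi(x')]$. By (4.3) and (4.4), its absolute value is at most $C\delta\,\omega(|x-x'|)$. Taking $\delta=1/C$ gives $b^N\in\mathscr H_\omega$.

In the same way, $c_0+c^N\in\mathscr H_{\varpi_N}$ with

$$\varpi_N(r)=C\Big\{r+\sum_k\alpha_k2^{k/2}(r\wedge2^{-k})\Big\}.$$

Since $2^{j/2}\varpi_N(2^{-j})=C\{2^{-j/2}+\sum_k\alpha_k2^{-|j-k|/2}\}$, Young's inequality yields

$$I(\varpi_N)\le\sum_{j\ge0}2^j\varpi_N(2^{-j})^2\le C.$$

This proves (i).

#### 4.3.3. Identification of the limit

Introduce the corrector

$$\chi(t,y)=\sum_k\alpha_k2^{-3k/2}A_k(\cos\theta_k+\epsilon_k\sin\theta_k).$$

We have $(\partial_t+\frac12\partial_y^2)(\cos\theta_k+\epsilon_k\sin\theta_k)=-4^k\cos\theta_k$ and $\alpha_k\le1$. Hence

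$$|\chi|+|\chi'|+|\partial_t\chi+\tfrac12\chi''+c^N|\le C2^{-N/2}.\tag{4.5}$$

Next,

$$c^N\chi'=\sum_{j,k}\alpha_j\alpha_k2^{(j-k)/2}A_j\cos\theta_j\,\big\{A_k(\epsilon_k\cos\theta_k-\sin\theta_k)+2^{-k}A_k'(\cos\theta_k+\epsilon_k\sin\theta_k)\big\}.$$

Write the products of trigonometric functions as sums. The non-oscillating terms come from $j=k$, and add up to

$$\tfrac12\sum_k\alpha_k^2(\epsilon_kA_k^2+2^{-k}A_kA_k')=\beta+O(2^{-N}).$$

Let $e^N$ be the sum of the other terms. Put $l=j\vee k$ and $m=j\wedge k$. A term of $e^N$ coming from the pair $(j,k)$ has spatial frequency at least $2^{l-1}$ in absolute value, and its numerical coefficient is at most $\alpha_l2^{l/2}2^{-m/2}$. Apply (4.4) and sum over $m\ge N$:

$$\Big|\int_y^{y+r}e^N(t,z)\,dz\Big|\le C2^{-N/2}\varpi_N(r).$$

Let $Y^N$ be the solution with drift $c_0+c^N$. Lemma 2, applied to a fixed multiple of $2^{N/2}e^N$, shows that $\int_0^te^N(u,Y^N_u)\,du\to0$ in probability, uniformly in $t$.

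Itô's formula for $Y_t^N+\chi(t,Y_t^N)$, together with (4.5), now gives

$$Y_t^N=\phi(x_0)+\int_0^t(c_0+\beta)(u,Y_u^N)\,du+W_t+o_P(1),$$

uniformly in $t$. The function $c_0+\beta$ is bounded and continuous. So $(Y^N)$ is tight, and each limit point solves (3.2) with this drift. Uniqueness in law proves (ii). □

### 4.4. Proof of Proposition 2

We use Assouad's hypercube, with $h$ and $J$ as in Section 3.2.2. Let $\Psi\neq0$ be smooth and supported in $(0,1)$, and let $\delta>0$ be small. For $\epsilon\in\{0,1\}^{1/h}$, put

$$e_J(x)=\delta h^{s+1}\Psi\Big(\frac{x-x_J}h\Big),\qquad\phi_\epsilon(x)=x+\sum_J\epsilon_Je_J(x),$$

$$\sigma_\epsilon=1/\phi_\epsilon',\qquad b_\epsilon=(\sigma_\epsilon^2)'/4 .$$

For $j\le\lfloor s\rfloor+1$, the $j$th derivative of $\sigma_\epsilon^2-1$ is $O(\delta h^{s-j})$. Also $\omega(r)\ge\omega(1)(r\wedge1)$. Hence $(\sigma_\epsilon^2,b_\epsilon)\in V\times\mathscr H_\omega$ for small $\delta$. Under the corresponding law $P_\epsilon$, the process $\phi_\epsilon(X)$ is a Brownian motion.

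*Neighbouring vertices.* Let $\epsilon$ and $\epsilon'$ differ only at $J$, with $\epsilon_J=0$. Put $Z=\phi_\epsilon(X)$ and $e=e_J$. Since $\phi_\epsilon$ is an increasing bijection equal to the identity on $J$, we have $\phi_{\epsilon'}(X)=Z+e(Z)$. The Kullback–Leibler divergence between the two laws of the sample is therefore

$$\sum_iE_\epsilon\Big[n\,\nabla_iZ\,\nabla_ie(Z)+\frac n2\{\nabla_ie(Z)\}^2-\log\{1+e'(Z_{t_{i+1}})\}\Big].$$

By Gaussian integration by parts, the first term has the same mean as $e'(Z_{t_{i+1}})$. We have $x-\log(1+x)\le x^2$ for $|x|\le\frac12$, and

$$\{\nabla_ie(Z)\}^2\le(\nabla_iZ)^2\int_0^1e'(Z_{t_i}+u\nabla_iZ)^2\,du .$$

For $i\ge1$, the variable $Z_{t_i}$ is independent of $\nabla_iZ$ and has density at most $(n/i)^{1/2}$. The divergence is thus at most $C(\|e'\|_\infty^2+n\|e'\|_2^2)\le C\delta^2$. By Pinsker's inequality, the total variation distance is at most $C\delta$.

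*The conditioning.* Let $\mathscr E=\{L^D\ge\nu\}$. Realize all the processes as $\phi_\epsilon^{-1}(\phi_\epsilon(x_0)+W)$. As $n\to\infty$, they and their local times converge uniformly to $x_0+W$ and its local time $L_0$, almost surely and uniformly in $\epsilon$.

By Lemma 4, $p_0=P(L_0^D>\nu)>0$. Choose a continuous $\Phi:\mathscr C[0,1]\to[0,1]$ with $E|\Phi(x_0+W)-1_{L_0^D>\nu}|\le p_0/8$. Let $\Phi_n$ be its value at the polygonal interpolation of the sample. For large $n$ and all $\epsilon$,

$$E_\epsilon\Phi_n\ge3p_0/4,\qquad E_\epsilon(\Phi_n1_{\mathscr E^c})\le p_0/4 .$$

So, for small $\delta$, every event $A$ determined by the sample satisfies

$$P_\epsilon(A\cap\mathscr E)+P_{\epsilon'}(A^c\cap\mathscr E)\ge E_\epsilon(\Phi_n1_A)+E_{\epsilon'}(\Phi_n1_{A^c})-\frac{p_0}2\ge\frac{p_0}4-C\delta\ge\frac{p_0}8 .$$

Take for $A$ the event that the estimator is closer in $L_p(J)$ to $\sigma_{\epsilon'}^2$ than to $\sigma_\epsilon^2$. We have $\int_J|\sigma_\epsilon^2-\sigma_{\epsilon'}^2|^p\ge C^{-1}\delta^ph^{sp+1}$. Averaging over $\epsilon$ and summing over $J$ bounds the risk below by a positive multiple of $h^{sp}$. □

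## 5. Upper bounds; proof of Proposition 3

In this section $I(\omega)<\infty$. By (3.3), Lemmas 1 and 2 hold uniformly over $V\times\mathscr H_\omega$. Write $\varepsilon=n^{-1/2}$. Let $E_i$ be expectation given the past at time $t_i$, and let $\|\cdot\|_{(m)}$ be the norm of $L_m(P_{\sigma,b})$.

**Proposition 4.** *Let $w\in\mathscr C^1(\mathbb R)$ vanish outside an interval $J$ of length $h\in[\varepsilon,1]$, with $|w|\le1$ and $|w'|\le1/h$. For every $m\ge2$, uniformly over $V\times\mathscr H_\omega$,*

$$\Big\|\frac1n\sum_{i=0}^{n-1}w(X_{t_i})\{\xi_i-\sigma^2(X_{t_i})\}\Big\|_{(m)}\le C_m\Big(\frac hn\Big)^{1/2}.$$

We shall use Khas'minskii's lemma in two forms. If $\zeta_i\ge0$ are adapted and $E_i\sum_{j\ge i}\zeta_j\le a$ for all $i$, then $E(\sum_j\zeta_j)^m\le m!\,a^m$ for integers $m\ge1$. The same bound holds for $EA_1^m$ if $A$ is continuous, adapted and non-decreasing, $A_0=0$, and $E(A_1-A_t\mid\mathscr F_t)\le a$ for all $t$.

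Put $T_J=n^{-1}\sum_{i<n}1_J(X_{t_i})+\int_0^11_J(X_t)\,dt$. Khas'minskii's lemma and Lemma 1(b) give

$$\|T_J\|_{(m)}\le C_mh.\tag{5.1}$$

Let $U_i$ be the function of Lemma 2 for $e=c$ and $T=t_{i+1}$. On $[t_i,t_{i+1}]$ we have $|U_i|\le C\varepsilon^{3/2}$, $|U_i'|\le C\varepsilon^{1/2}$ and

$$Y_t-Y_{t_i}=U_i(t_i,Y_{t_i})-U_i(t,Y_t)+\int_{t_i}^t\{1+U_i'(v,Y_v)\}\,dW_v.\tag{5.2}$$

The Burkholder–Davis–Gundy inequality then gives

$$E_i\sup_{t_i\le t\le t_{i+1}}\big(|Y_t-Y_{t_i}|+|X_t-X_{t_i}|\big)^m\le C_m\varepsilon^m.\tag{5.3}$$

### 5.1. Proof of Proposition 3

The loss is bounded, so we may take $n$ large. Fix $J$, and put $\mathbf v(z)=(1,z,\dots,z^{\lfloor s\rfloor})^\top$. The normalized Gram matrix of the regression and its continuous version are

$$\Gamma=\frac1{nh}\sum_i(K\mathbf v\mathbf v^\top)\Big(\frac{X_{t_i}-x_J}h\Big),\qquad\Gamma^\circ=\int_0^1(K\mathbf v\mathbf v^\top)(z)\,L^{x_J+hz}\,dz .$$

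On $\mathscr E=\{L^D\ge\nu\}$, the least eigenvalue of $\Gamma^\circ$ is at least $\lambda_0\nu$, where $\lambda_0=\lambda_0(s)>0$.

Let $\delta_n=\max_i\sup_{t_i\le t\le t_{i+1}}|X_t-X_{t_i}|$. By the occupation formula, $|\Gamma-\Gamma^\circ|\le Ch^{-2}\delta_nT_J$. By (5.3), $\|\delta_n\|_{(m)}\le C_mn^{-5/12}$ for every $m$. Since $h\ge n^{-1/3}/2$, the bound (5.1) yields $\|\Gamma-\Gamma^\circ\|_{(m)}\le C_mn^{-1/12}$.

Thus the least eigenvalue of $\Gamma$ is at least $\lambda_0\nu/2$ on $\mathscr E$, except on a set whose probability decreases faster than any power of $n$.

Let $\beta_J$ be the error of the best uniform approximation of $\sigma^2$ on $J$ by polynomials of degree at most $\lfloor s\rfloor$. When the eigenvalue bound holds, the normal equations give

$$\sup_J|\hat P_J-\sigma^2|\le C\beta_J\Big(1+\frac{T_J}h\Big)+\frac C{nh}\Big|\sum_i(K\mathbf v)\Big(\frac{X_{t_i}-x_J}h\Big)\{\xi_i-\sigma^2(X_{t_i})\}\Big| .$$

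Use (5.1) and Proposition 4 here, and the truncation on the exceptional set. For every $m\ge2$ we obtain

$$\Big\|1_{\mathscr E}\sup_J|\hat\sigma_n^2-\sigma^2|\Big\|_{(m)}\le C_m\{\beta_J+(nh)^{-1/2}\}.\tag{5.4}$$

By Section A.5, $\sum_Jh\beta_J^p\le Ch^{sp}$. Therefore

$$E_{\sigma,b}\Big(1_{\mathscr E}\int_D|\hat\sigma_n^2-\sigma^2|^p\Big)\le C\{h^{sp}+(nh)^{-p/2}\}\le Cn^{-sp/(1+2s)} .$$

Lemma 4 allows us to divide by $P_{\sigma,b}(\mathscr E)$. □

### 5.2. Proof of Proposition 4

#### 5.2.1. The noise

By (5.3), the $\xi_i$ have bounded conditional moments of every order. Apply Rosenthal's inequality for martingales (Hall and Heyde 1980, Theorem 2.12), and then (5.1):

$$E\Big|\sum_iw(X_{t_i})(\xi_i-E_i\xi_i)\Big|^m\le C_m\{E(nT_J)^{m/2}+E(nT_J)\}\le C_m(nh)^{m/2}.$$

This has the required order.

#### 5.2.2. The error of the regression model

Since $\psi'$ and $\psi''$ are bounded, $(\nabla_iX)^2=\sigma^2(X_{t_i})(\nabla_iY)^2+O(|\nabla_iY|^3)$. Take $t=t_{i+1}$ in (5.2), where $U_i(t_{i+1},\cdot)=0$. Both $nU_i^2$ and $(U_i')^2$ are $O(\varepsilon)$, so

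$$nE_i(\nabla_iY)^2=1+2n\int_{t_i}^{t_{i+1}}\{P_{t_i,t}U_i'(t,\cdot)\}(Y_{t_i})\,dt+O(\varepsilon).$$

By Lemma 1(a), replacing $P_{t_i,t}$ by convolution with $g_{t-t_i}$ costs $O(\varepsilon^{1/2}\cdot\varepsilon^{1/2})$. It follows that

$$E_i\xi_i-\sigma^2(X_{t_i})=\sigma^2(X_{t_i})\,G_i'(Y_{t_i})+O(\varepsilon),\qquad G_i=2n\int_{t_i}^{t_{i+1}}g_{t-t_i}*U_i(t,\cdot)\,dt .$$

Here $|G_i|\le C\varepsilon^{3/2}$ and $|G_i'|\le C\varepsilon^{1/2}$.

Put $F_i=\{(w\sigma^2)\circ\psi\}\,G_i$. This function is supported in an interval of length at most $Ch$. As $h\ge\varepsilon$,

$$|F_i|\le C\varepsilon^{3/2},\qquad|F_i'|\le C\varepsilon^{1/2}.\tag{5.5}$$

By the product rule,

$$\frac1n\sum_iw(X_{t_i})\{E_i\xi_i-\sigma^2(X_{t_i})\}=\Sigma+O\Big(\varepsilon+\frac{\varepsilon^{3/2}}h\Big)T_J,\qquad\Sigma=\frac1n\sum_{j=0}^{n-1}F_j'(Y_{t_j}).$$

By (5.1), the remainder has norm at most $C_m(\varepsilon h+\varepsilon^{3/2})\le C_m\varepsilon h^{1/2}$. It remains to bound $\Sigma$.

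#### 5.2.3. Cancellation along the path

Let $q\in\{1,\infty\}$, with conjugate exponent $q'$. Decompose a density $\pi$ as $\sum_l\Delta_l\pi$. We may bound $\int F_j'\,\Delta_l\pi$ either directly or after an integration by parts. By (3.4) and (5.5),

$$\Big|\int F_j'\pi\Big|\le Ch^{1/q'}[\pi]_q\sum_{l\ge0}2^{-l/2}\big(\varepsilon^{1/2}\wedge2^l\varepsilon^{3/2}\big)\le C\varepsilon h^{1/q'}[\pi]_q .$$

Put $\tau=t_j-u$. Lemma 1(a) and (b) give the first bound below. The second follows from Lemma 1(c), on splitting $[u,t_j]$ at its midpoint:

$$\|P_{u,t_j}F_j'\|_\infty\le C\varepsilon\,(\tau^{-1/4}\wedge h\tau^{-3/4}),\qquad\|(P_{u,t_j}F_j')'\|_\infty\le C\varepsilon\,(\tau^{-3/4}\wedge h\tau^{-5/4}).$$

Set $H_i=n^{-1}\sum_{j>i}P_{t_i,t_j}F_j'$. Comparing sums with integrals,

$$\|H_i\|_\infty\le C\varepsilon h,\qquad\|H_i'\|_\infty\le C\varepsilon\Big(\int_0^{h^2}\tau^{-3/4}d\tau+h\int_{h^2}^\infty\tau^{-5/4}d\tau\Big)\le C\varepsilon h^{1/2}.$$

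Now $E_i\Sigma=n^{-1}\sum_{j\le i}F_j'(Y_{t_j})+H_i(Y_{t_i})$. In particular $|E_0\Sigma|\le C(\varepsilon^{5/2}+\varepsilon h)$.

The martingale difference $E_i\Sigma-E_{i-1}\Sigma$ is obtained by conditionally centring

$$n^{-1}F_i'(Y_{t_i})+H_i(Y_{t_i})-H_i(Y_{t_{i-1}}).$$

By (5.3), its norm is at most $C_m(\varepsilon^{5/2}+\varepsilon^2h^{1/2})\le C_m\varepsilon^2h^{1/2}$. There are fewer than $n=\varepsilon^{-2}$ differences. Burkholder's and Minkowski's inequalities therefore give $\|\Sigma\|_{(m)}\le C_m\varepsilon h^{1/2}$. □

## 6. Further remarks

### 6.1. Adding a drift of linear growth

Corollary 1 also holds for the class of drifts $b+b_1$, where $b\in\mathscr H_\omega$ and $b_1$ is continuous with $b_1^2\le\tilde M^2(1+x^2)$. This class contains that of Hoffmann (1999). Only the upper bound needs an argument, and his change of measure applies with $P=P_{\sigma,b}$ as the reference law.

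Let $P'=P_{\sigma,b+b_1}$. Let $U$ be the function of Lemma 2 associated with $P$, for $e=c$ and $T=1$. Under either law, $Y_t+U(t,Y_t)$ has a bounded diffusion coefficient and a drift bounded by $C(1+|Y_t|)$. As $U$ is bounded, Gronwall's lemma shows that $\sup_t|Y_t|$ has uniformly Gaussian tails under both laws.

Girsanov's formula and the Cauchy–Schwarz inequality then give, for some $\delta>0$,

$$E_{P'}(dP'/dP)^\delta\le\Big\{E_{P'}\exp\Big((2\delta^2+\delta)\int_0^1\frac{b_1^2(t,X_t)}{\sigma^2(X_t)}\,dt\Big)\Big\}^{1/2}\le C .$$

The same holds with $P$ and $P'$ exchanged. Thus $dP'/dP$ is bounded in $L_{1+\delta}(P)$, and $dP/dP'$ is bounded in $L_{1+\delta}(P')$. Hölder's inequality transfers (5.4) and Lemma 4 to $P'$.

### 6.2. Regularity in time

The drifts of Lemma 6 are smooth in time. In the primitive $B(t,x)=\int_{-\infty}^xb^N(t,z)\,dz$, the $k$th term is $O(\alpha_k2^{-k/2})$ and its time derivative is $O(\alpha_k2^{3k/2})$, by (4.4). After decreasing $\delta$, the bound (4.3) gives

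$$|B(t,x)-B(u,x)|\le\omega(|t-u|^{1/2}).$$

The drifts of Section 4.4 do not depend on time. So Corollary 1 is unchanged if every drift is also required to have a primitive with this modulus in time.

### 6.3. Scope of the results

The construction uses waves that move, and Proposition 1 makes no claim about time-independent drifts. The modulus is fixed as $n$ grows, and we have not studied the additional constraint $\sup|b|\le K_n$ with $K_n\to\infty$.

Proposition 4 relies on smooth deterministic weights. The wavelet estimator of Hoffmann (1999) selects observations by stopping times in small boxes, and we do not know whether it keeps its rate whenever $I(\omega)<\infty$.

## Appendix

### A.1. Proof of Lemma 1

*A product estimate.* Put $\mu_j=2^j\varpi(2^{-j})$. By concavity, $\mu_j\le\mu_{j+1}\le2\mu_j$, and $\varpi(r)/r\ge\mu_j$ for $r\le2^{-j}$. Hence

$$\sum_{j\ge0}2^{-j}\mu_j^2\le2\Lambda,\qquad\mu_j\le C2^{j/2}.\tag{A.1}$$

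Let $e\in\mathscr H_\varpi$, and omit the time variable. The kernel of $S_0$ is a Schwartz function. Integration by parts and the inequality $\varpi(\lambda r)\le(1+\lambda)\varpi(r)$ therefore give $\|S_je\|_\infty+\|\Delta_je\|_\infty\le C\mu_j$.

Define $N_q(\rho)=\sum_j\mu_j\|\Delta_j\rho\|_q$. We claim that

$$\Big|\int e\rho\Big|\le CN_1(\rho),\qquad\|\Delta_j(e\rho)\|_q\le C\{\mu_j\|\rho\|_q+N_q(\rho)\}.\tag{A.2}$$

The first bound follows from $\int e\,\Delta_l\rho=\int S_{l+2}e\,\Delta_l\rho$. For the second, write $e=S_{j+3}e+\sum_{k\ge j+4}\Delta_ke$. The first term contributes at most $C\mu_j\|\rho\|_q$. For $k\ge j+4$, the Fourier supports show that

$$\Delta_j(\rho\,\Delta_ke)=\sum_{|l-k|\le2}\Delta_j(\Delta_l\rho\,\Delta_ke).$$

Summing over $k$ gives (A.2).

*An a priori bound.* Let $q\in\{1,\infty\}$. Let $\rho_0$ be a probability measure if $q=1$, and a function bounded by $1$ if $q=\infty$. Suppose that $(\rho_t)_{0<t\le T}$, with $T\le1$, is bounded in $L_q$ and satisfies

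$$\rho_t=g_t*\rho_0+\tilde\rho_t,\qquad\tilde\rho_t=\int_0^tg_{t-u}'*\{e(u,\cdot)\rho_u\}\,du,\tag{A.3}$$

for some $e\in\mathscr H_\varpi$. We show that

$$\|\tilde\rho_t\|_q\le Ct^{1/4},\qquad N_q(\rho_t)+[\rho_t]_q\le Ct^{-1/4}.\tag{A.4}$$

Put $A(t)=\sup_{u\le t}\|\rho_u\|_q$ and $N(t)=N_q(\rho_t)$. By (3.4) and (A.2),

$$\|\Delta_j\tilde\rho_t\|_q\le C\int_0^t2^je^{-4^j(t-u)/C}\{\mu_jA(u)+N(u)\}\,du .$$

Use (A.1) and the bound $\sum_j2^{\gamma j}e^{-4^j\tau/C}\le C_\gamma\tau^{-\gamma/2}$ for $\gamma>0$. We obtain

$$\|\tilde\rho_t\|_q\le C\int_0^t\{(t-u)^{-3/4}A(u)+(t-u)^{-1/2}N(u)\}\,du,\tag{A.5}$$

$$N(t)+[\rho_t]_q\le Ct^{-1/4}+C\Big(1+\sum_j2^{-j}\mu_j^2\Big)A(t)+C\int_0^t(t-u)^{-3/4}N(u)\,du.\tag{A.6}$$

The series in (A.6) is the only place where the convergence of $I(\varpi)$ is needed in full.

Let $Z(t)=A(t)+\sup_{u\le t}u^{1/4}N(u)$. This is finite, because $\|\Delta_j\tilde\rho_t\|_q\le C2^{-j}A(T)\sup|e|$. Inequalities (A.5) and (A.6), with the monotonicity of $Z$, give

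$$Z(t)\le C+Ct^{1/4}\int_0^1(1-v)^{-3/4}v^{-1/4}Z(tv)\,dv .$$

By Hölder's inequality, $Z(t)^8\le C+C\int_0^tZ(u)^8\,du$. Gronwall's lemma gives $Z\le C$. Substituting in (A.5) and (A.6) proves (A.4).

*Application to the process.* Since $c$ is bounded, the classical perturbation theory of Brownian motion applies (see, for example, Portenko 1990). It provides the following facts:

* the transition densities exist, and $P_{u,t}f$ is $\mathscr C^1$ for bounded Borel $f$;
* the forward and backward Duhamel formulae hold;
* both $\tau^{1/2}\|\pi\|_\infty$ and $\tau^{1/2}\|(P_{u,t}f)'\|_\infty$ are bounded, by constants that may depend on $\sup|c|$.

The forward formula says that $\rho_\tau=\pi_{u,u+\tau}(y,\cdot)$ solves (A.3), with $\rho_0=\delta_y$ and coefficient $-c(u+\cdot,\cdot)$. So (a) and (d) follow from (A.2) and from (A.4) with $q=1$.

Let $\|f\|_\infty\le1$. Differentiating the backward formula shows that $\rho_\tau=(P_{t-\tau,t}f)'$ solves (A.3) from any positive initial time, with coefficient $c(t-\cdot,\cdot)$.

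For both choices of $\rho$, the integral of $\rho_\tau$ over any interval is at most $2$ in absolute value. Hence $\|S_j\rho_\tau\|_\infty\le C2^j$. Restart the equation at time $\tau/2$, and apply (A.4) with $q=\infty$:

$$[\rho_\tau]_\infty\le C\tau^{-1/4}\|\rho_{\tau/2}\|_\infty.\tag{A.7}$$

Consequently $\|\rho_\tau\|_\infty\le C2^j+C2^{-j/2}\tau^{-1/4}\|\rho_{\tau/2}\|_\infty$ for every $j\ge0$.

Let $H=\sup_\tau\tau^{1/2}\|\rho_\tau\|_\infty$, which is finite. For $\lambda\ge1$, choose $2^j$ within a factor $2$ of $\lambda\tau^{-1/2}$. Then $H\le C\lambda+C\lambda^{-1/2}H$, and a large $\lambda$ gives $H\le C$. With (A.7), this proves (b) and (c). □

### A.2. Proof of Lemma 2

Lemma 1(d) gives the bound on $U$. Split $[u,t]$ at its midpoint and use (c) and (d) to get $\|\{P_{u,t}e(t,\cdot)\}'\|_\infty\le C(t-u)^{-3/4}$. Integrating gives the bound on $U'$.

The function $U$ solves $\partial_tU+\frac12U''=-e-cU'$, whose right-hand side is bounded. So $\partial_tU$ and $U''$ are locally in $L_r$ for every finite $r$. The Itô formula for such functions (Krylov 1980, Section 2.10) gives (3.5). The last assertion follows from Doob's inequality. □

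### A.3. Proof of Lemma 3

We omit the index $k$ in the estimates. Let $|y-z|\le1$, and put

$$f=\frac1{2\delta}\big(1_{[y-\delta,y+\delta]}-1_{[z-\delta,z+\delta]}\big),\qquad A_t=\int_0^tf(Y_u)\,du,\qquad U(u,\cdot)=\int_u^1P_{u,t}f\,dt .$$

By Lemma 1(b), $|U|\le C|y-z|^{1/2}$ and $\int_u^1P_{u,t}|f|\,dt\le C$. Therefore

$$E\{(A_1-A_u)^2\mid\mathscr F_u\}=2E\Big\{\int_u^1f(Y_t)U(t,Y_t)\,dt\ \Big|\ \mathscr F_u\Big\}\le C|y-z|^{1/2}.$$

The continuous martingale $M_t=E(A_1\mid\mathscr F_t)$ thus satisfies $E(\langle M\rangle_1-\langle M\rangle_u\mid\mathscr F_u)\le C|y-z|^{1/2}$. Khas'minskii's lemma and the Burkholder–Davis–Gundy inequality give $EA_1^8\le C|y-z|^2$. Letting $\delta\to0$,

$$E|\ell^y-\ell^z|^8\le C|y-z|^2 .$$

Also $E\ell^0\le C$. Kolmogorov's criterion shows that the local times are tight. The occupation formula passes to the limit and identifies every limit point.

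For fixed $n$, the densities $\pi_{t_i,t_{i+1}}(y,z)$ are uniformly bounded. They are equicontinuous in $z$ by Lemma 1(b). They are equicontinuous in $y$ by Lemma 1(b), (c) and the Chapman–Kolmogorov equation. The joint densities of the samples are therefore uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem and weak convergence, they converge locally uniformly to the density of the limit. Scheffé's lemma gives convergence in total variation. □

### A.4. Proof of Lemma 4

Fix $\nu<\nu'<\nu''<1$.

*Brownian motion.* Let $z\in\mathbb R$ and $\sigma_0>0$. With positive probability, the process $z+\sigma_0W$, run for unit time, has local time above $\nu'$ on $[0,1]$ and ends in $(0,1)$.

To see this, let it reach $0$ before a small time $\delta$, and then run it until its local time at $0$ equals $\nu''$. By the second Ray–Knight theorem (Revuz and Yor 1999, Chapter XI), the local time of this second stretch consists of two independent squared Bessel processes of dimension $0$, one on each side of the origin, up to a linear change of scale.

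With positive probability, this profile stays within $\delta$ of $\nu''$ on $[0,1]$, never exceeds $2$, and vanishes outside $[-\delta,1+\delta]$. The total time used is then at most $\nu''+6\delta<1$. In the remaining time, the process can move to $(0,1)$.

*Short time intervals.* Let $J=[x_J,x_J+1/k]$. Start $X$ at a time $u\le1-k^{-2}$ from a point within $1/k$ of $J$. Consider the event that, during $[u,u+k^{-2}]$, it accumulates local time above $\nu'/k$ throughout $J$ and ends in the interior of $J$. Let $p_k$ be the infimum of the probability of this event over $\sigma$, $b$, $J$, $u$ and the starting point. We claim that $\liminf_kp_k>0$.

Take any sequence of such data with $k\to\infty$. The process $k\{Y_{u+t/k^2}-\phi(x_J)\}$ solves (3.2) with a drift $c_k$ such that

$$k^{1/2}c_k\in\mathscr H_{\varpi_k},\qquad\varpi_k(r)=k^{1/2}\varpi(r/k),\qquad I(\varpi_k)\le I(\varpi).$$

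Here $\varpi$ is given by (3.3). By Lemma 2, the integrated drift is $O_P(k^{-1/2})$, uniformly in time.

Pass to a subsequence along which $\sigma(x_J)\to\sigma_0$ and the rescaled starting points converge. The rescaled maps $\psi$ tend to multiplication by $\sigma_0$, in $\mathscr C^1$ on compact sets. By Lemma 3, the process $k(X_{u+t/k^2}-x_J)$ converges in law to some $z+\sigma_0W$, jointly with its local time. The event under consideration is open, so the Brownian case proves the claim.

*Conclusion.* Fix $k$ with $p_k>0$ and $(1-1/k)\nu'>\nu$, and divide $D$ into $k$ equal intervals. Choose a sequence of $k^2$ of these intervals such that the first contains $x_0$, consecutive ones are equal or adjacent, and each occurs at least $k-1$ times. Follow this sequence over successive time intervals of length $k^{-2}$. The Markov property gives $P_{\sigma,b}(L^D>\nu)\ge p_k^{k^2}$. □

### A.5. Piecewise polynomials and Besov spaces

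Let $f\in V$. Let $f_k$ be a best $L_p(D)$ approximation of $f$ by piecewise polynomials of degree at most $\lfloor s\rfloor$, on the uniform partition of mesh $2^{-k}h$. Whitney's theorem gives $\|f-f_k\|_{L_p(D)}\le C(2^{-k}h)^s\|f\|_{sp\infty}$ (see DeVore and Lorentz 1993). By the equivalence of norms on polynomials,

$$\Big(\sum_Jh\sup_J|f_{k+1}-f_k|^p\Big)^{1/p}\le C2^{k/p}\|f_{k+1}-f_k\|_{L_p(D)}\le C2^{-k(s-1/p)}h^s .$$

Since $s>1/p$, summing over $k\ge0$ gives $\sum_Jh\sup_J|f-f_0|^p\le Ch^{sp}$. □
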